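# Individualized Group Learning without Oracle Weights: Minimax Regret for an Arbitrary Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for one member of a large population can borrow strength from the others, guided by the member's own data and by exogenous variables. With $K$ other individuals and $d$ exogenous variables, the iGroup estimator of Cai, Chen and Xie approaches the Bayes estimator with mean squared error of order $K^{-4/(d+4)}$. Its weights, however, depend on the unknown population. This article determines what can be achieved from the data alone, for an arbitrary known likelihood. Let $r(n)$ be the minimax regret without exogenous variables, let $\beta$ be the smoothness of their conditional density, and put $\gamma=2\beta/(2\beta+d)$. By forming groups with signed inclusion probabilities, we obtain regret at most a constant times $K^{-\gamma}\sum_{n<K}(n+1)^{\gamma-1}r(n)$. It follows that the minimax regret is of order $K^{-\gamma}+r(K)$ whenever $r$ is regularly varying with index other than $-\gamma$. For priors within a constant factor of a reference prior, the bound is sharp up to one logarithm for every likelihood. It is sharp up to a constant when the estimand is bounded and its posterior variance is bounded below. Normal, Poisson, Laplace and binomial examples are given.

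**Keywords:** Empirical Bayes, Individualized Inference, Minimax Regret, Side Information, Signed Weights

## 1 Introduction

Many data sets contain a few observations on each of very many individuals, together with exogenous variables that indicate which individuals are alike. Under squared loss, the best estimate for an individual is its posterior mean given both kinds of information. This depends on the unknown population, which must be learned from the other $K$ individuals. The resulting excess risk is called the regret.

Cai, Chen and Xie (2019) introduced individualized group learning (iGroup) for this problem. Their main result, Theorem 9 of the arXiv version, concerns a likelihood with a sufficient unbiased estimator. It states that a weighted average of the individual estimators has regret of order $K^{-4/(d+4)}$. The weights are integrals against the unknown conditional prior. A bootstrap approximation is proposed, but the theorem is proved for the exact weights. It leaves open when an estimator computed from the data can attain this rate, and what the best rate is otherwise.

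We answer both questions in terms of the classical empirical Bayes problem of Robbins (1956), which has the same likelihood and no exogenous variable. Let $r(n)$ be its minimax regret, and suppose for illustration that $r(n)\asymp n^{-\alpha}$ with $0<\alpha<1$. A natural approach runs a classical rule on the neighbors within distance $b$. Balancing $b^{2\beta}$ against $r(Kb^d)$ then suggests the exponent $2\alpha\beta/(2\beta+\alpha d)$. We show that the optimal exponent is the strictly larger number
$$\min\{\alpha,\gamma\},\qquad \gamma=\frac{2\beta}{2\beta+d}.$$
In particular, when $\beta=2$ and $\alpha>4/(d+4)$, the rate $K^{-4/(d+4)}$ is attained without oracle weights and is optimal. No sufficiency, unbiasedness or regularity is required of the likelihood. We do assume that the conditional density of the exogenous variable is smooth and is bounded above and below.

Earlier regret bounds with side information mainly concern the normal likelihood. Ignatiadis and Wager (2019) obtain minimax results for normal priors with a covariate-dependent mean. Chen (2022) treats location-scale families of priors, with rates up to logarithmic factors. Luo et al. (2023) allow a general latent structure and obtain rates that deteriorate with $d$. Okazaki and Yano (2026) give representation and approximation results for covariate-dependent priors in generalized linear models. Without side information, sharp rates are known for the Poisson and normal likelihoods (Polyanskiy and Wu, 2021; Chen and Wu, 2026). Our theorems take such rates as input. We know of no earlier comparison of the two problems that holds for an arbitrary likelihood.

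Several of our tools have precedents. The signed average in (1) is the multilinear extension of Owen (1972). Using fewer observations at finer resolutions is the idea of multilevel Monte Carlo (Heinrich, 1998), and our basis is of the type introduced by Alpert (1993). Lemma 3 is an estimation counterpart of the tensorization of the less noisy order of channels. Our use of it was suggested by comparisons with erasure channels (Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). Hirche (2026) relates such orders to signed simulation with dominated second moments.

Section 2 sets up the model and constructs the estimator. Section 3 states the upper and lower bounds, Section 4 gives examples, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2 General Framework

### 2.1 Problem setup

The triples $(\theta_k,x_k,z_k)$, $k=0,\dots,K$, are independent, with
$$\theta_k\sim\pi,\qquad x_k\mid\theta_k\sim p(\cdot\mid\theta_k),\qquad z_k\mid\theta_k\sim q(\cdot\mid\theta_k).$$
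Given $\theta_k$, the observations $x_k$ and $z_k$ are independent. The variables $\theta_k$ and $x_k$ take values in standard Borel spaces, and $z_k\in[0,1]^d$. The likelihood $p$ is a known density with respect to a $\sigma$-finite measure. The prior $\pi$ and the Lebesgue density $q$ are unknown, and both densities are jointly measurable. We estimate $h(\theta_0)$ for a known real function $h$, for example $h(\theta)=\theta$. Every prior $G$ considered satisfies $\int h^2dG<\infty$.

Fix $\beta>0$ and $L>1$. Let $\mathcal Q$ be the class of $q$ satisfying the following two assumptions.

**Assumption 1 (Overlap).** $L^{-1}\le q(z\mid\theta)\le L$ for all $z$ and $\theta$.

**Assumption 2 (Smoothness).** For every $\theta$ and every axis-parallel cube in $[0,1]^d$ of side $b$, some polynomial of degree at most $\lfloor\beta\rfloor$ is uniformly within $Lb^\beta$ of $q(\cdot\mid\theta)$ on the cube.

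Assumption 2 is the Hölder–Zygmund condition. For $\beta=2$ it is implied by bounded second derivatives. Both assumptions are preserved under mixing, so they may equally be imposed given a latent $\eta$ with $\theta=g(\eta)$, as in the iGroup model.

For a finite measure $G$, write
$$f_G(x)=\int p(x\mid\theta)\,G(d\theta),\qquad \Theta_G(x)=\frac{\int h(\theta)p(x\mid\theta)\,G(d\theta)}{f_G(x)}.$$
For a prior $G$, let $\|\cdot\|_G$ be the norm of $L^2(f_G)$ and let $\sigma_G^2(x)=\mathrm{Var}_G(h(\theta)\mid x)$. For $\kappa>1$, the *band* $\mathcal B_\kappa(\mu)$ around a prior $\mu$ is the set of priors $G$ with $\kappa^{-1}\mu\le G\le\kappa\mu$. Throughout, $\gamma=2\beta/(2\beta+d)$ and $\xi=2^{2\beta+d}$, so that $\xi^{-\gamma}=4^{-\beta}$.

### 2.2 Aggregated estimation with signed groups

A *base rule* is a family of measurable real functions $T(x;x_1,\dots,x_n)$, $n\ge0$. It estimates $\Theta_G(x)$ from a sample drawn from $f_G$. For a bounded real function $w$ on $[0,1]^d$, define
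$$T[w](x)=\sum_{S\subset\{1,\dots,K\}}\ \prod_{k\in S}w(z_k)\prod_{k\notin S}\{1-w(z_k)\}\ T\big(x;(x_k)_{k\in S}\big).\tag{1}$$
If $0\le w\le1$, this is the average of $T$ over a random group that includes individual $k$ with probability $w(z_k)$. We allow $w$ to be negative, and require only that
$$\mathbb E[w(z)^2\mid\theta]\le\mathbb E[w(z)\mid\theta]=:\bar w(\theta)\quad\text{for all }\theta.\tag{2}$$
Condition (2) implies $0\le\bar w\le1$. The next result shows that (1) does at least as well as a group selected using the unobserved $\theta_k$.

**Proposition 1.** *Suppose that (2) holds and $\nu=\int\bar w\,d\pi>0$. Put $G=\bar w\pi/\nu$, and let $\rho_G(n)=\mathbb E_G\|T(\cdot;x_1,\dots,x_n)-\Theta_G\|_G^2$. Then*
$$\mathbb E\|T[w]-\Theta_G\|_G^2\le\mathbb E\,\rho_G(N),\qquad N\sim\mathrm{Bin}(K,\nu).$$

### 2.3 Constructing the weight functions

Negative weights let us magnify a small local variation of the conditional prior until it is of constant size. We apply the base rule to the magnified prior and then scale the answer back, which also scales back its error.

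Let $e_0=1,e_1,\dots,e_m$ be an orthonormal basis of the polynomials of degree at most $\lfloor\beta\rfloor$ on $[0,1]^d$. Extend it by $e_{m+1},\dots,e_D$ to an orthonormal basis of the functions that are such polynomials on each of the $2^d$ dyadic subcubes.

The dyadic cubes of level $j$ partition $[0,1]^d$ and have side $2^{-j}$. For such a cube $Q$, let $e_{Q,i}$ be $e_i$ transported to $Q$, with its height unchanged, and equal to zero off $Q$. Put
$$q_{Q,i}(\theta)=2^{jd}\int e_{Q,i}(z)q(z\mid\theta)\,dz,\qquad q_j(z\mid\theta)=\sum_{i=0}^m q_{Q,i}(\theta)e_{Q,i}(z)\quad(z\in Q).$$
Thus $q_j$ is the piecewise polynomial projection of $q$, and extending the last sum to $i=D$ gives $q_{j+1}$. Let $\omega=\min(\beta,1/2)$. Set $\beta_i=\omega$ for $1\le i\le m$ and $\beta_i=\beta$ for $i>m$.

**Proposition 2.** *There is $C_0=C_0(\beta,d,L)\ge1$ such that, for $q\in\mathcal Q$ and every $Q$ of level $j$,*
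$$|q_{Q,i}|\le C_02^{-j\beta_i}\quad(1\le i\le D),\qquad |q-q_j|\le C_02^{-j\beta}.$$

Put $\lambda_{j,i}=2DLC_02^{-j\beta_i}$. For $t\in[-1,1]^D$, define
$$w_{Q,t}=\frac{4^{-j\beta}}{4L^2}\Big(e_{Q,0}+\sum_{i=1}^D\frac{t_ie_{Q,i}}{\lambda_{j,i}}\Big),\qquad g_{Q,t}=q_{Q,0}+\sum_{i=1}^D\frac{t_iq_{Q,i}}{\lambda_{j,i}}.$$
The weight $w_{Q,t}$ involves neither $\pi$ nor $q$. Since $L^{-1}\le q_{Q,0}\le L$, Proposition 2 gives
$$|g_{Q,t}-q_{Q,0}|\le\frac1{2L}\le\frac{q_{Q,0}}2,\qquad \frac1{2L}\le g_{Q,t}\le\frac{3L}2.\tag{3}$$
Orthonormality, $q\le L$ and $1+\sum_i\lambda_{j,i}^{-2}\le2\cdot4^{j\beta}$ now give
$$\mathbb E[w_{Q,t}(z)^2\mid\theta]\le\frac{\xi^{-j}}{8L^3}\le\frac{\xi^{-j}}{4L^2}\,g_{Q,t}(\theta)=\mathbb E[w_{Q,t}(z)\mid\theta].\tag{4}$$
So (2) holds, and $T[w_{Q,t}](x)$ estimates $\Theta_{g_{Q,t}\pi}(x)$, which is a ratio of two affine functions of $t$.

For a box $I$, let $\mathcal F(I,\kappa)$ be the set of ratios of affine functions whose denominator lies in $[\kappa^{-1},\kappa]$ on $I$. For each $x$, let $\tilde F_Q$ minimize
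$$\max_{t\in\{-1,0,1\}^D}\big|F(t)-T[w_{Q,t}](x)\big|\quad\text{over }F\in\mathcal F([-1,1]^D,2).$$
A minimizer exists, because the denominators form a compact set and the criterion is continuous and coercive in the numerator. Taking the lexicographically first coefficient vector makes it measurable.

Let $Q_j$ be the cube of level $j$ containing $z$, and put $t_j(z)=(\lambda_{j,i}e_{Q_j,i}(z))_{i=1}^D$. Let $s_j(z)$ be the same vector with the coordinates $i>m$ set to zero. Then
$$g_{Q_j,s_j(z)}=q_j(z\mid\cdot),\qquad g_{Q_j,t_j(z)}=q_{j+1}(z\mid\cdot).\tag{5}$$
Let $j_0$ be the first level with $\lambda_{j_0,i}\|e_i\|_\infty\le1$ for all $i\ge1$, and let $J=j_0+1+\lceil\log_\xi K\rceil$. Our estimator is $\hat\theta(x_0,z_0)$, where
$$\hat\theta(x,z)=\tilde F_{Q_{j_0}}(s_{j_0}(z))+\sum_{j=j_0}^{J-1}\Big\{\tilde F_{Q_j}(t_j(z))-\tilde F_{Q_j}(s_j(z))\Big\}.\tag{6}$$

## 3 Theoretical Results

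### 3.1 Regret and the target estimator

The target estimator is $\Theta_0(x,z)=\mathbb E[h(\theta_0)\mid x_0=x,z_0=z]$. For a rule $\delta$ learned from individuals $1,\dots,K$, the excess of its risk over that of $\Theta_0$ is
$$\mathrm{Reg}(\delta)=\mathbb E\{\delta(x_0,z_0)-\Theta_0(x_0,z_0)\}^2.$$
This is the quantity bounded in Theorem 9 of Cai, Chen and Xie (2019). For a class $\Pi$ of priors, the minimax regrets with and without exogenous variables are
$$R(K;\Pi)=\inf_\delta\sup_{\pi\in\Pi,\,q\in\mathcal Q}\mathrm{Reg}(\delta),\qquad r(n;\Pi)=\inf_T\sup_{G\in\Pi}\rho_G(n),$$
where $K\ge1$ and $n\ge0$. We omit $\Pi$ when it is clear. The sequence $r$ is nonincreasing.

Sequences are extended to real arguments by $\rho(t)=\rho(\lfloor t\rfloor)$. For a nonincreasing $\rho\ge0$ and $a>0$, define the average
$$\mathcal A_a\rho(K)=aK^{-a}\int_0^Kt^{a-1}\rho(t)\,dt=\int_0^1\rho(Ku^{1/a})\,du.$$
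For a sequence, $\mathcal A_a\rho(K)\asymp K^{-a}\sum_{n<K}(n+1)^{a-1}\rho(n)$, and monotonicity gives
$$\mathcal A_a\rho(K)\ge\Big(\frac{n+1}K\Big)^a\rho(n),\qquad 0\le n<K.\tag{7}$$

### 3.2 Case 1: A given base rule

**Theorem 1.** *Let $\pi$ be any prior and let $q\in\mathcal Q$. Suppose that $\rho_G(n)\le\rho(n)$ for all $n\ge0$ and $G\in\mathcal B_{3L^2}(\pi)$, where $\rho$ is finite and nonincreasing. Then the estimator (6) satisfies*
$$\mathrm{Reg}(\hat\theta)\le C\,\mathcal A_\gamma\rho(K).$$
*Moreover, for every $z\in[0,1]^d$,*
$$\mathbb E\big[\{\hat\theta(x_0,z_0)-\Theta_0(x_0,z_0)\}^2\mid z_0=z\big]\le C\big\{\mathcal A_{\gamma/2}\sqrt\rho\,(K)\big\}^2.$$
*The constant $C$ depends only on $(\beta,d,L)$.*

If $\rho(n)=O(n^{-\alpha})$ with $\alpha\ne\gamma$, both bounds are $O(K^{-\min(\alpha,\gamma)})$.

**Remark.** The proof does not use that $q$ integrates to one over the cube. Theorem 1 therefore holds for $z\in\mathbb R^d$ when the assumptions and the loss are restricted to the cube. This covers $z=\eta+\epsilon$ with $\eta$ bounded and independent noise having an unknown, positive, smooth density.

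### 3.3 Case 2: Priors in a band

On a band, Theorem 1 has a converse whose constants also do not depend on the likelihood.

**Theorem 2.** *Let $\Pi=\mathcal B_\kappa(\mu)$. There are $c,C>0$, depending only on $(\beta,d,L,\kappa)$, such that for every likelihood and every $K\ge1$,*
$$c\max_{0\le n<K}\Big(\frac{n+1}K\Big)^\gamma r(n)\le R(K)\le C\,\mathcal A_\gamma r(K).$$
*In particular, $R(K)\ge c\,\mathcal A_\gamma r(K)/(1+\log K)$.*

*If also $|h|\le1$ and $\sigma_\mu^2\ge v>0$ almost surely, then $R(K)\ge cv\,\mathcal A_\gamma r(K)$, so that*
$$R(K)\asymp K^{-\gamma}\sum_{n=0}^{K-1}(n+1)^{\gamma-1}r(n).$$

Under the last conditions, the rate $K^{-\gamma}$ is attainable if and only if $\sum_{n\ge1}n^{\gamma-1}r(n)<\infty$.

### 3.4 Case 3: General classes of priors

Call $\Pi$ *stable* if it contains every band around each of its members. An example is the class of all priors on a set where $h$ is bounded.

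**Theorem 3.** *Let $\Pi$ be a stable class or a band, with $r(0)<\infty$. Suppose that $\sigma_H$ is not almost surely zero for some $H\in\Pi$. Then, with $c,C>0$ not depending on $K$,*
$$c\{K^{-\gamma}+r(K)\}\le R(K)\le C\,\mathcal A_\gamma r(K).$$
*Consequently:*

*(i) If $\sum_{n\ge1}n^{\gamma-1}r(n)<\infty$, then $R(K)\asymp K^{-\gamma}$.*

*(ii) If $r(n)\asymp n^{-\alpha}s(n)$ with $s$ slowly varying and $\alpha\ne\gamma$, then $R(K)\asymp K^{-\gamma}+r(K)$.*

*(iii) In all cases, if $\alpha=\sup\{a\ge0:r(n)=O(n^{-a})\}$, then*
$$\sup\{a\ge0:R(K)=O(K^{-a})\}=\min(\alpha,\gamma).$$

The condition on $\sigma_H$ excludes only the case where, under every prior in $\Pi$, the observation determines $h(\theta)$. The lower bound $K^{-\gamma}$ holds even when the marginal prior is known to be $H$.

## 4 Examples

In this section $h(\theta)=\theta$. Each model has a sufficient unbiased estimator, as required by Cai, Chen and Xie (2019), yet the rates attainable from the data differ widely.

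### 4.1 Normal and Poisson means

Let $x\sim N(\theta,1)$ or $x\sim\mathrm{Poisson}(\theta)$, and let $\Pi$ consist of all priors on a fixed nondegenerate compact interval. Then $r(n)=O\{n^{-1}(\log n/\log\log n)^2\}$. See Chen and Wu (2026, Corollary 5) for the normal case and Polyanskiy and Wu (2021) for the Poisson case. Theorem 3(i) gives $R(K)\asymp K^{-2\beta/(2\beta+d)}$ for all $\beta$ and $d$, with no logarithmic factor.

### 4.2 Laplace measurement error

Let $\theta\in[0,1]$ and $p(x\mid\theta)=e^{-|x-\theta|}/2$. Take $\Pi=\mathcal B_2(\mu)$ with $\mu$ uniform.

**Proposition 3.** *In this model $r(n)\asymp(n+1)^{-4/5}$, and for $K\ge2$,*
$$R(K)\asymp\begin{cases}K^{-2\beta/(2\beta+d)},&\beta<2d,\\ K^{-4/5}\log K,&\beta=2d,\\ K^{-4/5},&\beta>2d.\end{cases}$$

For $\beta=2$, the rate $K^{-4/(d+4)}$ is therefore attainable over $\mathcal Q$ exactly when $d\ge2$. For $\beta>2d$, learning the effect of $z$ does not change the rate.

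### 4.3 Binomial observations

Let $x\sim\mathrm{Bin}(n_0,\theta)$ with $n_0$ fixed, and let $\Pi$ consist of all priors on $[0,1]$. Let $P$ be the shifted Legendre polynomial of degree $n_0+1$. The prior densities $1\pm P/2$ share their first $n_0$ moments but not the next one. They give the same law of $x$ and different values of $\Theta_G(n_0)=\mathbb E_G\theta^{n_0+1}/\mathbb E_G\theta^{n_0}$. This obstruction goes back to Robbins (1956). It gives $R(K)\asymp1$, so no method of estimating the iGroup weights can be consistent for every likelihood.

## 5 Conclusion and Discussion

Away from the critical index, the costs of learning the prior and of learning the effect of the exogenous variables add. This holds for every likelihood, and the estimator uses the likelihood only through the base rule. A new regret bound for a classical empirical Bayes problem therefore carries over directly to individualized learning.

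The results concern statistical accuracy. For a general base rule the sum (1) has exponentially many terms, and we do not claim an efficient algorithm. The estimator uses $\beta$ and $L$, and densities $q$ that vanish are not covered. Without the additional conditions of Theorem 2, we do not know whether its logarithmic gap can be removed.

## Appendix

### Proof of Theorem 1

Two elementary lemmas are needed.

**Lemma 1.** *Let $I\subset\mathbb R^D$ be a compact box and let $\mathcal T\subset I$ be a product of three-point sets. For $F,\tilde F\in\mathcal F(I,\kappa)$,*
$$\|F-\tilde F\|_{C^2(I)}\le C(I,\mathcal T,\kappa)\max_{\mathcal T}|F-\tilde F|.$$

*Proof.* Write $F=a/b$ and $\tilde F=\tilde a/\tilde b$. The polynomial $a\tilde b-\tilde ab$ has degree at most two, so it is determined by its values on $\mathcal T$. These are at most $\kappa^2\max_{\mathcal T}|F-\tilde F|$ in absolute value, which bounds its coefficients. The $C^2(I)$ norm of $1/(b\tilde b)$ is bounded in terms of $I$ and $\kappa$. ∎

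**Lemma 2.** *For nonincreasing $\rho:[0,\infty)\to[0,\infty)$ and $a,b>0$,*
$$\sum_{j\ge0}\xi^{-ja}\rho(bK\xi^{-j})\asymp\mathcal A_a\rho(K),$$
*with constants depending only on $(a,b,\xi)$.*

*Proof.* Call the sum $\Sigma$. Splitting $\int_0^1\rho(bKu^{1/a})\,du$ at the points $\xi^{-ja}$ gives
$$(1-\xi^{-a})\Sigma\le\mathcal A_a\rho(bK)\le(\xi^a-1)\Sigma.$$
As $M$ grows, $\mathcal A_a\rho(M)$ is nonincreasing and $M^a\mathcal A_a\rho(M)$ is nondecreasing. Hence $\mathcal A_a\rho(bK)\asymp\mathcal A_a\rho(K)$. ∎

*Step 1: a single cube.* Let $Q$ have level $j$. For $f_\pi$-almost every $x$, put
$$F_Q(t)=\frac{\mathbb E_\pi[hg_{Q,t}\mid x]}{\mathbb E_\pi[g_{Q,t}\mid x]},\qquad \Delta_Q(x)=\max_{t\in\{-1,0,1\}^D}|T[w_{Q,t}](x)-F_Q(t)|.$$
Divide the numerator and denominator by $\mathbb E_\pi[q_{Q,0}\mid x]$. Then (3) shows that $F_Q\in\mathcal F([-1,1]^D,2)$. By the definition of $\tilde F_Q$, the error $\mathcal E_Q=\tilde F_Q-F_Q$ is at most $2\Delta_Q(x)$ in absolute value on the grid. Lemma 1 gives
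$$\|\mathcal E_Q\|_{C^2([-1,1]^D)}\le C\Delta_Q(x).\tag{8}$$

By (3), the prior $G\propto g_{Q,t}\pi$ lies in $\mathcal B_{3L^2}(\pi)$, so $\|\cdot\|_\pi^2\le3L^2\|\cdot\|_G^2$. By (4), Proposition 1 applies with $\mathbb EN\ge m_j:=K\xi^{-j}/(8L^3)$. The Chernoff bound gives $\mathbb P(N\le m_j/2)\le e^{-m_j/8}$. Summing over the grid,
$$\mathbb E\|\Delta_Q\|_\pi^2\le C\rho_j,\qquad \rho_j:=\rho(m_j/2)+\rho(0)e^{-m_j/8}.\tag{9}$$
Apply Lemma 2 to $\rho$, to $\sqrt\rho$ and to $t\mapsto e^{-t}$, whose average $\mathcal A_a$ is $O(K^{-a})$. Together with (7) for $n=0$, this gives
$$\sum_{j\ge0}4^{-j\beta}\rho_j\le C\mathcal A_\gamma\rho(K),\qquad \sum_{j\ge0}2^{-j\beta}\sqrt{\rho_j}\le C\mathcal A_{\gamma/2}\sqrt\rho\,(K).\tag{10}$$

*Step 2: adding the levels.* Let $\Theta^{(J)}(x,z)=\Theta_{q_J(z\mid\cdot)\pi}(x)$. For $j\ge j_0$, both $s_j(z)$ and $t_j(z)$ lie in $[-1,1]^D$. By (5), replacing $\tilde F$ by $F$ in (6) gives a sum that telescopes to $\Theta^{(J)}$. Hence
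$$\hat\theta-\Theta^{(J)}=\mathcal E_{Q_{j_0}}(s_{j_0})+\sum_{j=j_0}^{J-1}\{\mathcal E_{Q_j}(t_j)-\mathcal E_{Q_j}(s_j)\}.$$
We have $|t_j-s_j|\le C2^{-j\beta}$ and $|s_j|+|t_j|\le C2^{-j\omega}$. By (8) and Taylor's formula, the $j$th summand equals
$$U_j+O\big(2^{-j(\beta+\omega)}\Delta_{Q_j}\big),\qquad U_j=\nabla\mathcal E_{Q_j}(0)\cdot(t_j-s_j),$$
and $|U_j|\le C2^{-j\beta}\Delta_{Q_j}$.

On each cube $Q$ of level $j$, the function $z\mapsto U_j$ is a linear combination of the $e_{Q,i}$ with $i>m$. Each $U_{j'}$ with $j'<j$ is a polynomial of degree at most $\lfloor\beta\rfloor$ on $Q$. So the $U_j$ are orthogonal in $L^2(dz)$, for every $x$ and every data set. For the remainders we use the Cauchy–Schwarz inequality and $\sum_j4^{-j\omega}<\infty$. Since $j_0$ is a constant,
$$\int(\hat\theta-\Theta^{(J)})^2dz\le C\sum_{j=j_0}^{J-1}4^{-j\beta}\int\Delta_{Q_j}^2\,dz,\qquad |\hat\theta-\Theta^{(J)}|\le C\sum_{j=j_0}^{J-1}2^{-j\beta}\Delta_{Q_j}.\tag{11}$$

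*Step 3: truncation.* Fix $z$ and put $\lambda=2LC_02^{-J\beta}$, so that $\lambda\le\lambda_{J,D}\le1$. For $u\in[-1,1]$, let
$$g_u=q(z\mid\cdot)+u\{q_J(z\mid\cdot)-q(z\mid\cdot)\}/\lambda,\qquad F(u)=\Theta_{g_u\pi}(x).$$
Proposition 2 gives $|g_u-q(z\mid\cdot)|\le1/(2L)$. As in Step 1, $F\in\mathcal F([-1,1],2)$ and the normalized $g_u\pi$ lies in $\mathcal B_{3L^2}(\pi)$. Apply Lemma 1 to $F$ and the constant function $T(x;\emptyset)$:
$$|\Theta^{(J)}-\Theta_0|=|F(\lambda)-F(0)|\le C\lambda\max_{u\in\{-1,0,1\}}|F(u)-T(x;\emptyset)|.$$
It follows that
$$\|\Theta^{(J)}(\cdot,z)-\Theta_0(\cdot,z)\|_\pi^2\le C4^{-J\beta}\rho(0)\le CK^{-\gamma}\rho(0).\tag{12}$$

The joint density of $(x_0,z_0)$ is at most $Lf_\pi(x)$. The first claim now follows from (7), (9), (12) and the first inequalities in (10) and (11). The conditional density of $x_0$ given $z_0$ is at most $L^2f_\pi(x)$. The second claim follows in the same way from the second inequalities and Minkowski's inequality. ∎

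### Proof of Theorem 2

We begin with a lemma on signed measures, which also underlies Proposition 1. Write $M\phi=\int\phi\,dM$.

**Lemma 3.** *Let $M_1,\dots,M_K$ be independent random signed measures of uniformly bounded total variation, and let $P$ be a probability measure. Suppose that $\mathbb E(M_k\phi)^2\le P\phi^2$ for all $k$ and all bounded measurable $\phi$. Then, for bounded measurable $\Phi$,*
$$\mathbb E\Big(\int\Phi\,dM_1\cdots dM_K\Big)^2\le\int\Phi^2\,dP^{\otimes K}.$$

*Proof.* Condition on $M_1,\dots,M_{K-1}$ and apply the hypothesis to $\phi(y)=\int\Phi(\cdot,y)\,dM_1\cdots dM_{K-1}$. Exchange the expectation with $P(dy)$ and use induction on $K$. ∎

The next lemma bounds $R$ from below by a linear problem without exogenous variables. Fix a prior $H$ and a nonempty $\mathcal G\subset\mathcal B_\kappa(H)$. For $G\in\mathcal G$, choose a version of $u_G=dG/dH-1$ with $|u_G|\le\kappa$. Define
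$$\Lambda_HG(x)=\mathrm{Cov}_H(h,u_G\mid x)=\{\Theta_G(x)-\Theta_H(x)\}\frac{f_G(x)}{f_H(x)},$$
so that $|\Lambda_HG|\le\kappa\sigma_H$. Let
$$\ell_H(n)=\inf_{\hat\Lambda}\sup_{G\in\mathcal G}\mathbb E_G\|\hat\Lambda-\Lambda_HG\|_H^2,$$
where $\hat\Lambda$ is based on $n$ independent draws from $f_G$. This sequence is finite and nonincreasing.

**Lemma 4.** *$R(K;\{H\})\ge c\,\mathcal A_\gamma\ell_H(K)$, where $c=c(\beta,d,L,\kappa)>0$.*

*Proof. Step 1: least favorable distributions.* Truncating $\hat\Lambda$ to $[-\kappa\sigma_H,\kappa\sigma_H]$ never increases its loss. The truncated estimators form a weakly compact convex subset of $L^2(f_H^{\otimes(n+1)})$. The risk at each $G$ is convex and norm continuous, hence weakly lower semicontinuous.

Fan's (1953) theorem allows the minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave in the other. So for each $n$ there is a finitely supported distribution $\Gamma_n$ on $\mathcal G$ whose Bayes risk with $n$ observations is at least $\ell_H(n)/2$.

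*Step 2: a submodel.* Daubechies (1988) constructs compactly supported orthonormal wavelets of any prescribed finite smoothness. Let $\psi$ be the $d$-fold tensor power of one with $k=\lfloor\beta\rfloor+1$ continuous derivatives. The functions $\psi_{jl}(z)=\psi(2^jz-l)$ are orthogonal, with squared norms $2^{-jd}$.

Let $B=[0,1/2]\times[0,1]^{d-1}$ and $z^*=(1/2,0,\dots,0)$. Let $I_j$ be the set of $l\in\mathbb Z^d$ for which $\psi_{jl}$ is supported in the interior of $B$. There is a constant $j_1$ such that $|I_j|\ge c2^{jd}$ for $j\ge j_1$. Put
$$\chi_{jl}(z)=\psi_{jl}(z)-\psi_{jl}(z-z^*),\quad a_j=\epsilon2^{-j\beta},\quad \nu_j=4\kappa\epsilon^2\xi^{-j},\quad n_j=\lfloor2K\nu_j\rfloor.$$
Fix $j_2\ge j_1$. Draw $G_{jl}\sim\Gamma_{n_j}$ independently, and take $\pi=H$ and
$$q(z\mid\theta)=1+\sum_{j=j_1}^{j_2}\sum_{l\in I_j}a_ju_{G_{jl}}(\theta)\chi_{jl}(z).$$
This integrates to one in $z$.

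The supports at a given level have bounded overlap. So the level-$j$ term is $O(\epsilon2^{-j\beta})$, and its $k$th derivatives are $O(\epsilon2^{j(k-\beta)})$. On a cube of side $b$, approximate this term by its Taylor polynomial of degree $k-1$ if $2^jb\le1$, and by zero otherwise. The total error is at most
$$C\epsilon\sum_j2^{-j\beta}\min\{1,(2^jb)^k\}\le C\epsilon b^\beta.$$
We can therefore fix $\epsilon=\epsilon(\beta,d,L,\kappa)>0$ so that $q\in\mathcal Q$, $|q-1|\le1/2$ and $\nu_j\le1$. The joint density of $(x,z)$ is then at least $f_H(x)/2$.

*Step 3: exact linearization.* For $z\in B$, let
$$U(x,z)=\sum_{j,l}a_j\Lambda_HG_{jl}(x)\psi_{jl}(z),\qquad V(x,z)=\mathbb E_H[q(z\mid\theta)\mid x]-1.$$
Since $q-1$ changes sign between $z$ and $z+z^*$,
$$y_1:=\Theta_0(x,z)-\Theta_H(x)=\frac U{1+V},\qquad y_2:=\Theta_H(x)-\Theta_0(x,z+z^*)=\frac U{1-V}.$$
Define $\Psi(y_1,y_2)=2y_1y_2/(y_1+y_2)$ if $y_1y_2>0$, and $\Psi=0$ otherwise. Then $U=\Psi(y_1,y_2)$. The function $\Psi$ is continuous, and off the axes its partial derivatives lie in $[0,2]$. Thus it is 2-Lipschitz in each argument.

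Given a rule $\delta$ with finite regret, define $\hat U$ by substituting $\delta$ for $\Theta_0$ in $\Psi(y_1,y_2)$. Let $\hat\Lambda_{jl}$ be $2^{jd}a_j^{-1}\int_B\hat U\psi_{jl}\,dz$, truncated to $[-\kappa\sigma_H,\kappa\sigma_H]$ and set to zero where undefined. The Lipschitz bound and Bessel's inequality give
$$\mathrm{Reg}(\delta)\ge\frac1{16}\,\mathbb E\int_B\|\hat U-U\|_H^2\,dz\ge\frac1{16}\sum_{j,l}a_j^22^{-jd}\,\mathbb E\|\hat\Lambda_{jl}-\Lambda_HG_{jl}\|_H^2.\tag{13}$$

*Step 4: signed simulation.* Fix $(j,l)$, write $G=G_{jl}$, and condition on all the other $G_{j'l'}$. The law of one pair $(x,z)$ is
$$P=P^\circ+a_j(f_G-f_H)\otimes\chi_{jl},$$
where the probability measure $P^\circ$ does not depend on $G$. For $i=1,\dots,K$, draw independent $\zeta_i\sim\mathrm{Bernoulli}(\nu_j)$ and $X_i\sim f_G$. With $\delta_{X_i}$ denoting a point mass, set
$$M_i=P^\circ+\frac{a_j\zeta_i}{\nu_j}(\delta_{X_i}-f_H)\otimes\chi_{jl}.$$
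Each $M_i$ has total mass one and mean $P$.

For bounded $\phi$, put $\bar\phi(x)=\int\phi(x,z)\chi_{jl}(z)\,dz$. Using $f_G\le\kappa f_H$ and $\int\chi_{jl}^2=2\cdot2^{-jd}$,
$$\mathrm{Var}(M_i\phi)\le\frac{a_j^2}{\nu_j}\int\Big(\bar\phi-\int\bar\phi f_H\Big)^2f_G\le\frac{\kappa a_j^2}{\nu_j}\int\bar\phi^2f_H\le\frac{4\kappa a_j^22^{-jd}}{\nu_j}P\phi^2=P\phi^2.$$
Applying this to $\phi-P\phi$ shows that $\mathbb E(M_i\phi)^2\le P\phi^2$.

Regard $\hat\Lambda_{jl}(x)$ as a bounded function of the $K$ training pairs, and put $\tilde\Lambda(x)=\int\hat\Lambda_{jl}(x)\,dM_1\cdots dM_K$. Apply Lemma 3 to $\Phi=\hat\Lambda_{jl}(x)-\Lambda_HG(x)$ and integrate over $x$. This gives
$$\mathbb E\|\tilde\Lambda-\Lambda_HG\|_H^2\le\mathbb E\|\hat\Lambda_{jl}-\Lambda_HG\|_H^2.$$
Given the $\zeta_i$, the estimator $\tilde\Lambda$ depends on $G$ only through $\sum_i\zeta_i$ independent draws from $f_G$. By Markov's inequality, $\sum_i\zeta_i\le n_j$ with probability at least $1/2$. Averaged over $G\sim\Gamma_{n_j}$, the left side is therefore at least $\ell_H(n_j)/4$.

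Average (13) over all the $G_{jl}$ and let $j_2\to\infty$. We obtain
$$R(K;\{H\})\ge c\sum_{j\ge j_1}\xi^{-j\gamma}\ell_H(8\kappa\epsilon^2K\xi^{-j}),$$
and Lemma 2 completes the proof. ∎

We turn to the theorem. The norms $\|\cdot\|_G$ are equivalent as $G$ ranges over a band. Estimators below are chosen within an arbitrarily small additive error of their minimax risks, and this error is sent to zero at the end.

*Upper bound.* Put $\kappa'=3L^2\kappa$, so that $\mathcal B_{3L^2}(\pi)\subset\mathcal B_{\kappa'}(\mu)$ for $\pi\in\Pi$. By Theorem 1, it suffices to prove
$$r(n;\mathcal B_{\kappa'}(\mu))\le C\,r(n;\Pi).\tag{14}$$
For $G\in\mathcal B_{\kappa'}(\mu)$, let $G_u=(1-u)\mu+uG$. Then $G_u\in\Pi$ for $0\le u\le u_0:=(1-\kappa^{-1})/\kappa'$. A sample from $f_G$ becomes a sample from $f_{G_u}$ if each observation is replaced, with probability $1-u$, by a draw from $f_\mu$. So for each $u\in\{0,u_0/2,u_0\}$ we can estimate $\Theta_{G_u}$ with risk $r(n;\Pi)$.

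The function $u\mapsto\Theta_{G_u}(x)$ belongs to $\mathcal F([0,1],\kappa')$. Fit a member of this class to the three estimates, as in Section 2.3, and evaluate it at $u=1$. By Lemma 1, the error is at most a constant times the largest of the three errors. Averaging over the randomization and using Jensen's inequality proves (14).

*Lower bounds.* Take $\mathcal G=\Pi$, which lies in $\mathcal B_{\kappa^2}(H)$ for every $H\in\Pi$. Lemma 4 gives
$$R(K)\ge c\,\mathcal A_\gamma\ell_H(K)\quad\text{for every }H\in\Pi.\tag{15}$$
It remains to compare $r$ with the sequences $\ell_H$. For $G,H\in\Pi$, put $W=f_G/f_\mu\in[\kappa^{-1},\kappa]$ and $b_H=\Theta_H-\Theta_\mu$. Then
$$\Theta_G=\Theta_\mu+\frac{\Lambda_\mu G}W,\qquad b_HW=\Lambda_\mu G-\frac{f_H}{f_\mu}\Lambda_HG.$$
From $n$ observations, compute minimax estimators $\hat\Lambda_\mu$ and $\hat\Lambda_H$. Let $\hat W$ be $(\hat\Lambda_\mu-\hat\Lambda_Hf_H/f_\mu)/b_H$ truncated to $[\kappa^{-1},\kappa]$, with $\hat W=1$ where $b_H=0$. Put $T_H=\Theta_\mu+\hat\Lambda_\mu/\hat W$. These satisfy
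$$\mathbb E_G\|b_H(\hat W-W)\|_\mu^2\le C\{\ell_\mu(n)+\ell_H(n)\},\tag{16}$$
$$|T_H-\Theta_G|\le\kappa|\hat\Lambda_\mu-\Lambda_\mu G|+\kappa^2|\Lambda_\mu G|\,|\hat W-W|.\tag{17}$$

For the general bound, let $\ell^*=\sup_{H\in\Pi}\ell_H$. Since $|\Lambda_\mu G|\le\kappa|b_H|+|\Lambda_\mu G-\Lambda_\mu H|$, (16) and (17) give
$$\mathbb E_G\|T_H-\Theta_G\|_G^2\le C\{\ell^*(n)+\|\Lambda_\mu G-\Lambda_\mu H\|_\mu^2\}.$$
Fix a countable subset of $\Pi$ whose image under $\Lambda_\mu$ is dense in $\Lambda_\mu\Pi\subset L^2(f_\mu)$. Use $n$ further observations to estimate $\Lambda_\mu G$. Choose $H$ in the countable subset so that $\Lambda_\mu H$ is nearest to this estimate, up to an arbitrarily small error. The triangle inequality gives $\mathbb E_G\|\Lambda_\mu G-\Lambda_\mu H\|_\mu^2\le C\ell_\mu(n)$. Hence $r(2n)\le C\ell^*(n)$.

For $0\le n<K$, (15) and (7) now yield
$$R(K)\ge c\Big(\frac{\lfloor n/2\rfloor+1}K\Big)^\gamma\ell^*(\lfloor n/2\rfloor)\ge c'\Big(\frac{n+1}K\Big)^\gamma r(n).$$
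If $\mathcal M$ denotes the maximum in the theorem, then $r(t)\le\mathcal MK^\gamma\max(1,t)^{-\gamma}$ for $t<K$. Integration gives $\mathcal A_\gamma r(K)\le\mathcal M(1+\gamma\log K)$.

Finally, suppose that $|h|\le1$ and $\sigma_\mu^2\ge v$. Put $\tau=(1-\kappa^{-1})/2$, and take the single prior
$$H=\Big\{1+\tau\Big(h-\int h\,d\mu\Big)\Big\}\mu\in\Pi.$$
Then $\kappa|b_H|\ge\Lambda_\mu H=\tau\sigma_\mu^2$. So for every $G\in\Pi$,
$$|\Lambda_\mu G|\le\kappa\sigma_\mu\le\kappa^2\tau^{-1}v^{-1/2}|b_H|.$$
Since $v\le1$, (16) and (17) give $r(n)\le Cv^{-1}\{\ell_\mu(n)+\ell_H(n)\}$ for all $n$. Applying (15) to $\mu$ and to $H$ gives $R(K)\ge cv\,\mathcal A_\gamma r(K)$. ∎

### Proof of Theorem 3

For a band, the upper bound is part of Theorem 2. For a stable class, apply Theorem 1 with $\rho=r+\epsilon$ and let $\epsilon\to0$.

When $q\equiv1$, the $z_k$ are independent of everything else. Averaging a rule over them shows that $R(K)\ge r(K)$.

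Next apply Lemma 4 to the given $H$, with $\mathcal G=\mathcal B_2(H)$. This class contains $H$, for which $\Lambda_HH=0$. It also contains the prior $G$ with $u_G=(\tanh h-\int\tanh h\,dH)/4$. For this prior, $\Lambda_HG=\mathrm{Cov}_H(h,\tanh h\mid x)/4$ is positive wherever $\sigma_H>0$. Hence $\ell_H(0)>0$, and (7) gives $R(K)\ge cK^{-\gamma}$.

Part (i) follows directly, and it includes (ii) for $\alpha>\gamma$. For $\alpha<\gamma$, Karamata's theorem (Bingham et al., 1987) gives
$$\sum_{n\le K}n^{\gamma-\alpha-1}s(n)\sim\frac{K^{\gamma-\alpha}s(K)}{\gamma-\alpha},$$
so $\mathcal A_\gamma r(K)\asymp r(K)$. For (iii), if $r(n)=O(n^{-a})$ with $0\le a<\gamma$, then $\mathcal A_\gamma r(K)=O(K^{-a})$. The lower bound gives the reverse inequality between the exponents. ∎

### Proof of Proposition 1

Add a symbol $*$ to the sample space and put $M_k=w(z_k)\delta_{x_k}+\{1-w(z_k)\}\delta_*$. For bounded $\phi$, let $\Delta=\phi(x_k)-\phi(*)$. Conditional independence and (2) give
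$$\begin{aligned}\mathbb E[(M_k\phi)^2\mid\theta_k,x_k]&\le\phi(*)^2+2\bar w(\theta_k)\phi(*)\Delta+\bar w(\theta_k)\Delta^2\\&=\bar w(\theta_k)\phi(x_k)^2+\{1-\bar w(\theta_k)\}\phi(*)^2.\end{aligned}$$
So Lemma 3 applies with $P=\nu f_G+(1-\nu)\delta_*$.

Fix $x$, and let
$$\Phi(y_1,\dots,y_K)=T\big(x;(y_k:y_k\ne*)\big)-\Theta_G(x).$$
Each $M_k$ has mass one, so $\int\Phi\,dM_1\cdots dM_K=T[w](x)-\Theta_G(x)$. The $M_k$ have finite support, so truncation and Fatou's lemma extend Lemma 3 to this possibly unbounded $\Phi$. Under $P^{\otimes K}$, the entries other than $*$ form a sample from $f_G$ of size $N\sim\mathrm{Bin}(K,\nu)$. Integrating over $x$ against $f_G$ proves the claim. ∎

### Proof of Proposition 2

Fix $\theta$. Let $Q=Q^j\subset\dots\subset Q^0=[0,1]^d$ be the dyadic ancestors of $Q$, and let $P_k$ be the polynomial that Assumption 2 provides on $Q^k$.

For $i>m$, the function $e_{Q,i}$ is orthogonal to $P_j$, so $|q_{Q,i}|\le L2^{-j\beta}$. The projection reproduces $P_j$, so on $Q$,
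$$|q-q_j|\le L2^{-j\beta}\Big(1+\sum_{i\le m}\|e_i\|_\infty\Big).$$

On $Q^k$ we have $|P_k-P_{k-1}|\le C2^{-k\beta}$. Scaling and the equivalence of norms on polynomials give $|\nabla(P_k-P_{k-1})|\le C2^{k(1-\beta)}$ there, and likewise $|\nabla P_0|\le C$. Since $\omega\le\beta$ and $\omega<1$, the oscillation of $q$ on $Q$ is at most
$$C2^{-j\beta}+C2^{-j}\sum_{k=0}^j2^{k(1-\omega)}\le C2^{-j\omega}.$$
This bounds $q_{Q,i}$ for $1\le i\le m$, because $e_{Q,i}$ integrates to zero. ∎

### Proof of Proposition 3

Write $k(t)=e^{-|t|}/2$. Then $k-k''=\delta_0$ in the sense of distributions, and $2(k'*k)(t)=-tk(t)$. If $G\in\Pi$ has density $g$, it follows that $f_G''=f_G-g$ almost everywhere and
$$\Theta_G(x)=x+\frac{A_G(x)}{f_G(x)},\qquad A_G(x)=\mathbb E_G[2k'(x-x_1)].$$
The corresponding sample mean $\hat A(x)$ is bounded by one and has mean squared error at most $1/n$.

For the upper bound, note that $|f_G''|\le2$ and that $f_G\ge1/(2e)$ on $[0,1]$. Let $\hat f$ be a kernel density estimate with a symmetric box kernel and bandwidth $n^{-1/5}$, truncated below at $1/(2e)$. Its mean squared error is $O(n^{-4/5})$ uniformly on $[0,1]$, and so is that of $x+\hat A/\hat f$. Since $\Theta_G$ is constant on $(-\infty,0]$ and on $[1,\infty)$, we get $r(n)=O(n^{-4/5})$.

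For the lower bound, the posterior density is at least $1/(2e)$ on $[0,1]$, so $\Theta_G\ge1/(4e)$. With $x_*=1/(8e)$, this gives $\Theta_G(x)-x\ge x_*$ on $[0,x_*]$. Any base rule $T$ therefore yields a density estimate $\tilde f=\hat A/\max(T-x,x_*)$ with
$$\mathbb E_G\int_0^{x_*}(\tilde f-f_G)^2dx\le C\{\rho_G(n)+n^{-1}\}.\tag{18}$$

Let $\phi\ne0$ be smooth and supported in $(0,1)$, with $\int\phi=0$. Put $M=\lceil n^{1/5}\rceil$ and $b=x_*/M$. For $s\in\{-1,1\}^M$, define
$$\Delta_s(x)=\epsilon b^2\sum_{i=1}^Ms_i\,\phi(x/b-i+1).$$
For a small constant $\epsilon$, the function $1+\Delta_s-\Delta_s''$ is the density of a prior in $\Pi$, and its marginal density is $f_\mu+\Delta_s$. Changing one sign changes the marginal by $O(\epsilon^2/n)$ in $\chi^2$ divergence. It changes it by a constant multiple of $\epsilon^2b^5$ in squared $L^2$ distance, within a single one of the $M$ intervals. Assouad's lemma (Tsybakov, 2009, Section 2.7) shows that the left side of (18) is at least $cMb^5\asymp n^{-4/5}$ for some $s$. Thus $r(n)\ge cn^{-4/5}$ for large $n$, and monotonicity covers the remaining $n$.

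Under $\mu$ the posterior density is at least $e^{-1}$, so $\sigma_\mu^2\ge1/(12e)$. Theorem 2 now gives
$$R(K)\asymp K^{-\gamma}\sum_{n=1}^Kn^{\gamma-9/5}.$$
The three cases follow because $\gamma-4/5$ has the same sign as $\beta-2d$. ∎
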